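# Iterated-Logarithm Laws in Bayesian Deep ReLU Networks: the Cost of Switching Off the Kernel in the Proportional Regime

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under the Equivalent Wishart Ansatz (EWA), a network of width $N$ shrinks its kernel by a small factor $q$ with prior probability about $q^{N/2}$, whatever its depth. We determine the true cost for bias-free ReLU networks with $L$ hidden layers, Gaussian weights and $P\simeq\alpha N$ examples, taking $N\to\infty$ first. Write $\log^{[L]}$ for the $L$-fold iterated logarithm. For high-dimensional clusters with linearly independent centres and $L\ge2$, the rate in typical directions is asymptotic to $\kappa\log^{[L]}(1/q)$ as $q\to0$, with an explicit $\kappa$. For isotropic inputs and $L\ge3$ it is asymptotic to $(\pi-1)\log^{[L-1]}(1/q)$, and no unit-norm inputs give a larger leading term. The posterior exploits this tail at every load $\alpha>0$. On the clustered data, with one label per cluster, the free energy per neuron is asymptotic to $\kappa\log^{[L]}\beta$ as the inverse temperature $\beta$ diverges, whereas the EWA gives order $\log\beta$. In the same limit the bulk of every hidden kernel collapses and the test error vanishes. For arbitrary unit-norm inputs whose binary labels are linearly separable with margin of order $N^{-1/2}$, and $L\ge4$, the free energy is at most $(\pi-1+o(1))\log^{[L-2]}\beta$.

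## I. Introduction

Given its hidden weights, a Bayesian network is a Gaussian process whose covariance is the empirical kernel $K^{(L)}$ of the last layer. Its evidence therefore contains the factor $\det(1+\beta K^{(L)})^{-1/2}$. At low temperature the network must either pay $\frac12\log\beta$ for each eigenvalue of order one, or move into a tail of the prior where those eigenvalues are small.

Baglioni et al. [1] describe these tails by a scalar $\mathcal Q$, the ratio of the empirical to the infinite-width kernel along a fixed direction. Their Equivalent Wishart Ansatz gives it the rate function

$$\mathcal I_{\rm EWA}(q)=\tfrac L2\,(q^{1/L}-1)-\tfrac12\log q. \tag{1}$$

As $q\to0$, depth drops out of the leading term. We ask whether the network behaves in this way: *how does the cost of switching off the kernel depend on the depth?*

For ReLU units, each further layer takes the logarithm of the cost. Suppose that one unit of a layer has a large constant activity, while the others carry noise of variance $v$. A negative weight from the constant unit acts as a bias in the next layer and reduces the noise to about $e^{-1/v}$. This costs $O(1)$ per unit, however small $v$ is. Only the first step of such a cascade is expensive. Our main task is to show that no cheaper route exists.

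### A. Kernel fluctuations in the proportional regime: earlier results

Kernel renormalization was introduced for linear networks [2], where it is exact [3,4]. It was extended as an approximation to one nonlinear layer [5], and then to any depth [1]. The ReLU rate functions measured in Ref. [1] at $L=3,5$ lie below Eq. (1). That work also reports an unexplained drop of the training and test errors in deep ReLU networks. Rigorous results for deep nonlinear networks at $P\propto N$ are available when student and teacher are matched [6].

The closest work on corrections to this picture is the two-fluid theory of Ref. [7], developed for one hidden layer. There a few units condense at large load, while the others remain a renormalized prior-like bulk. Outlier ReLU units appeared earlier in Ref. [8]. Our construction also uses a few large units, but they inhibit the bulk of the next layer, and the effect occurs at every load.

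Large deviation principles for deep Gaussian networks are known for input sets that stay fixed as the width grows [9–11]. Inactive ReLU layers have been studied at finite width [12–14]. With finitely many inputs the kernel vanishes at finite cost, so the question above does not arise. The one-layer precedent for our constant is the orthant probability of $P$ Gaussians with common correlation $\rho$, which is $P^{-(1-\rho)/\rho}$ up to logarithms [15]. We know of no earlier iterated-logarithm law for these rates or free energies.

### B. Summary of the results

The depth is fixed, $\alpha>0$ is arbitrary, and $N\to\infty$ is taken first. The data classes are defined in Sec. II.

(*i*) We obtain the lower tail of $\mathcal Q$ in typical directions, with its sharp constant, for clustered inputs when $L\ge2$ and isotropic inputs when $L\ge3$ (Theorem 1).

(*ii*) We obtain the leading low-temperature free energy for clustered data with one label per cluster and $L\ge2$. We also prove an iterated-logarithm upper bound for separable binary tasks on arbitrary unit-norm inputs when $L\ge4$ (Theorem 2).

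(*iii*) In the clustered case we bound the posterior spectrum of each layer and prove that the test error vanishes with the temperature (Theorem 3). On equicorrelated data at $\alpha<1$, the EWA predicts a positive limit.

## II. Setting and notation

Let $\sigma(t)=\max(t,0)$ and

$$\phi^{(0)}(x)=x,\qquad \phi^{(\ell)}=N^{-1/2}\sigma\big(W^{(\ell)}\phi^{(\ell-1)}\big)\in\mathbb R^N,\qquad f=a\cdot\phi^{(L)}.$$

All weights are independent standard Gaussians, and $\mathbb P,\mathbb E$ refer to this prior. A different prior precision only multiplies $f$ by a constant.

There are $P$ examples $(x^\mu,y^\mu)$, with $P/N\to\alpha\in(0,\infty)$. The empirical kernels are $K^{(\ell)}_{\mu\nu}=\phi^{(\ell)}(x^\mu)\cdot\phi^{(\ell)}(x^\nu)$. Given layer $\ell$, the pre-activation vectors of the next $N$ units are independent with law $\mathcal N(0,K^{(\ell)})$.

Let $\Theta$ be the infinite-width kernel, obtained from $K^{(0)}$ by $L$ iterations of $K\mapsto\mathbb E_{h\sim\mathcal N(0,K)}\sigma(h)\sigma(h)^\top$. For $\bar f\in\mathbb R^P$, the observable of Ref. [1] and its lower-tail rate are

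$$\mathcal Q=\frac{\bar f^\top K^{(L)}\bar f}{\bar f^\top\Theta\bar f},\qquad I_N(q,\bar f)=-\frac1N\log\mathbb P(\mathcal Q\le q).$$

At temperature $T=1/\beta$, set

$$Z=\mathbb E\,e^{-\frac\beta2\sum_\mu(f(x^\mu)-y^\mu)^2},\qquad F_N(\beta)=-\frac1N\log Z.$$

Integrating out the readout gives

$$Z=\mathbb E\Big[\mathcal D\,e^{-\frac12y^\top(T+K^{(L)})^{-1}y}\Big]\le\mathbb E\,\mathcal D,\qquad \mathcal D=\det(1+\beta K^{(L)})^{-1/2}. \tag{2}$$

We consider two classes of inputs, each with a constant $\kappa$ and a starting layer $\ell_0$.

**Clustered inputs.** Fix a basis $\xi_1,\dots,\xi_d$ of $\mathbb R^d$ and $s>0$. The inputs are $x^\mu=(\xi_{k(\mu)},z^\mu)$ with $|z^\mu|=s$. The Gram matrix of the $z^\mu$ has operator norm bounded in $N$, and each cluster holds a fraction of the examples bounded away from zero. Put

$$\kappa=\min\{|w|^2:\ w\cdot\xi_k\ge s\text{ for all }k\},\qquad \ell_0=1. \tag{3}$$

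The equicorrelated data $K^{(0)}=(1-\rho)1+\rho\mathbf 1\mathbf 1^\top$ of Ref. [1] have $d=1$ and $\kappa=(1-\rho)/\rho$.

**Isotropic inputs.** Here $|x^\mu|=1$ and $\|K^{(0)}\|$ is bounded in $N$. Normalized Gaussian inputs in dimension proportional to $N$ satisfy this almost surely. Let $\gamma$ denote a standard normal variable, and put

$$m_0=\mathbb E\sigma(\gamma)=\frac1{\sqrt{2\pi}},\qquad s_0^2=\operatorname{Var}\sigma(\gamma),\qquad \kappa=\frac{s_0^2}{m_0^2}=\pi-1,\qquad \ell_0=2.$$

In both cases the number of logarithms will be $H=L-\ell_0+1$. We assume $H\ge2$ throughout.

A statement holds *eventually* if it holds for every sufficiently large $\beta$ (or small $q$), once $N$ exceeds a threshold depending on $\beta$ (or $q$). The symbol $o_N(1)$ refers to $N\to\infty$ at fixed $\beta$, and $o(1)$ to the subsequent limit. Constants $C$ depend on neither $N$ nor $\beta$.

## III. Preamble: Gaussian estimates

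**(G1)** A $D$-Lipschitz function of a standard Gaussian vector has variance at most $D^2$. It exceeds its mean by $t$ with probability at most $e^{-t^2/2D^2}$. An $N\times N$ standard Gaussian matrix has expected norm at most $2\sqrt N$ [16].

**(G2)** Let $w$ be a standard Gaussian vector and let $|\phi^\mu|\le R$ for $\mu\le P$. For every $\bar w$,

$$\mathbb P\big(|(w-\bar w)\cdot\phi^\mu|\le1\ \ \forall\mu\big)\ge e^{-|\bar w|^2/2}\,\mathbb P(|\gamma|\le1/R)^P.$$

For $\bar w=0$ this follows from Šidák's inequality [17]: an intersection of symmetric slabs has Gaussian measure at least the product of their measures. Translating a symmetric set multiplies its measure by $e^{-|\bar w|^2/2}$ times an average of $\cosh(\bar w\cdot w)\ge1$.

**(G3)** If $h_1,\dots,h_N$ are independent $\mathcal N(0,K)$ and $E\ge1$, then

$$\mathbb P\Big(\sum_i|h_i|^2>8EN\operatorname{Tr}K\Big)\le e^{-3EN/2}.$$

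This follows from Markov's inequality and $\mathbb E\exp(|h_i|^2/4\operatorname{Tr}K)\le\sqrt2$.

**(G4)** For $t\ge0$, $r>0$ and $A\ge-tr$,

$$\mathbb E\sigma(\gamma-t)^2\le\tfrac12e^{-t^2/2},\qquad \operatorname{Var}\sigma(A+r\gamma)\ge\tfrac{r^2}6e^{-(t+2)^2/2}.$$

The first bound uses $(u+t)^2\ge u^2+t^2$ for $u\ge0$. For the second, note that two independent copies of $\sigma(A+r\gamma)$ differ by at least $r$ when $\gamma\ge t+1$ and $\gamma'\le0$.

**Lemma 1.** *Let $O(N)$ vectors $z^\mu$ have a Gram matrix of bounded norm, and let $W$ be a standard Gaussian matrix with $N$ rows. Let $\Psi_\mu:\mathbb R^N\to\mathbb R^N$ be $D/\sqrt N$-Lipschitz. Let $\Delta$ have columns $\psi^\mu=\Psi_\mu(Wz^\mu)-\mathbb E\Psi_\mu(Wz^\mu)$, and put $r_\mu^2=\mathbb E|\psi^\mu|^2$. For $E\ge1$, outside probability $e^{-EN}$,*

$$\|\Delta\|^2+\sum_\mu(|\psi^\mu|-r_\mu)^2\le CD^2E.$$

*Proof.* The map $W\mapsto\Delta$ is $CD/\sqrt N$-Lipschitz for the Frobenius norms. To bound $\|\Delta\|$, apply (G1) to the centred variables $u^\top\Delta u'$, where $u,u'$ range over $1/4$-nets of the unit spheres. These nets have size $e^{O(N)}$.

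Next, $\mathbb E(|\psi^\mu|-r_\mu)^2\le2\operatorname{Var}|\psi^\mu|\le CD^2/N$. The square root of the sum thus has mean at most $CD$ and Lipschitz constant $CD/\sqrt N$. Apply (G1) again. ∎

## IV. The lower tail of the empirical kernel in the proportional limit

**Theorem 1.** *Take clustered inputs with $L\ge2$ or isotropic inputs with $L\ge3$, and fix $\eta>0$. Eventually, a fraction at least $1-\eta$ of the directions $\bar f$ on the unit sphere satisfy*

$$(\kappa-\eta)\log^{[H]}(1/q)\le I_N(q,\bar f)\le(\kappa+\eta)\log^{[H]}(1/q).$$

*For $L\ge3$, the upper bound with $\kappa=\pi-1$ and $H=L-1$ holds for arbitrary unit-norm inputs.*

### A. A cascade of inhibited layers

**Lemma 2.** *Fix $v,t>0$. Let $\phi^\mu=(\xi^\mu,z^\mu)$ with $|z^\mu|^2\le v$. Let $U$ be a set of Gaussian measure $p$ on which $g\cdot\xi^\mu\le-t\sqrt v$ for all $\mu$. Take at most $N$ independent standard Gaussian rows $w_i$. For large $N$, with probability at least $p^N/2$,*

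$$\frac1N\sum_i\sigma(w_i\cdot\phi^\mu)^2\le ve^{-t^2/2}\quad\text{for all }\mu.$$

*Proof.* Require the first block of every row to lie in $U$. For each $\mu$ we then have $\sigma(w_i\cdot\phi^\mu)\le\sqrt v\,\sigma(\gamma_i-t)$, with independent standard normals $\gamma_i$ determined by the second blocks. By (G4) and Cramér's bound, the claim fails for a given $\mu$ with probability exponentially small in $N$. Sum over $\mu$. ∎

We now reserve two units in each layer and write $\phi=(\phi_1,\phi_2,\phi_{\rm b})$. The first carries a constant, the second will carry the labels, and the others form the bulk.

**Proposition 3.** *Take clustered inputs, or arbitrary unit-norm inputs with $\ell_0=2$ and $\kappa=\pi-1$. Let $|\bar w|^2\le CN$. For large $\Lambda$, set $v_{\ell_0}=e^{-\Lambda}$ and $v_{\ell+1}=e^{-1/v_\ell}$. Let $\ell_0\le\ell\le L$. For large $N$, with probability at least $e^{-N(\kappa\Lambda+C\sqrt\Lambda)}$, all examples satisfy, uniformly,*

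$$\phi_1^{(\ell)}=1+o_N(1),\qquad \big|\sqrt N\phi_2^{(\ell)}-\sigma(\bar w\cdot x^\mu)\big|\le\ell,\qquad |\phi_{\rm b}^{(\ell)}|^2\le v_\ell. \tag{4}$$

*Given (4) with $\ell<L$, any prescribed block of $\phi^{(\ell+1)}$ has squared norm at most $v_{\ell+1}$ on all examples, with conditional probability at least $e^{-CN}$.*

*Proof. Induction step.* Assume (4). Apply Lemma 2 with $\xi^\mu=(\phi_1,\phi_2)$ and $U=\{g_1\le-4,\ g_2\le0\}$. Since $\phi_1\ge1/2$ and $\phi_2\ge0$, we may take $t=2/\sqrt{v_\ell}$. The resulting bound is $v_\ell e^{-2/v_\ell}\le v_{\ell+1}$, which proves the last assertion.

For $j=1,2$, apply (G2) to row $j$ with centre $\sqrt Ne_j$. This copies $\sqrt N\phi_j$ to the next layer with error at most one. The probability is at least $e^{-CN}$, because (4) bounds $|\phi^{(\ell)}|$ independently of $\Lambda$. Different rows are independent, so (4) propagates.

*Start for clustered inputs.* Choose $w_1\in\mathbb R^d$ with $w_1\cdot\xi_k=1$ for all $k$. Apply (G2) to rows 1 and 2, with centres $\sqrt N(w_1,0)$ and $\bar w$.

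Let $w_*$ attain the minimum (3), and define $t$ by $s^2e^{-t^2/2}=e^{-\Lambda}$. Let $U$ be the unit ball around $-(t+\max_k|\xi_k|/s)\,w_*$. On $U$ we have $g\cdot\xi_k\le-ts$, and $U$ has measure $e^{-\kappa t^2/2-O(t)}$. Lemma 2 gives (4) at $\ell=1$.

*Start for unit-norm inputs.* In the first layer, constrain only row 2, by (G2) with centre $\bar w$. Let $e$ be the unit vector with equal positive entries on the other $N-1$ coordinates. By (G1), with probability tending to one, all examples have $e\cdot\phi^{(1)}=m_0+o_N(1)$, and their components orthogonal to $e,e_2$ have norm $s_0+o_N(1)$.

In the second layer, apply (G2) to rows 1 and 2, with centres $\sqrt Ne/m_0$ and $\sqrt Ne_2$. For the bulk, use Lemma 2 in the coordinates $(e,e_2)$, with

$$t=\sqrt{2\Lambda},\qquad \sqrt v=s_0\Big(1+\frac1{2t}\Big)\le1,\qquad U=\{g_e\le-(t+1)s_0/m_0,\ g_2\le0\}.$$

This set has measure $e^{-(\pi-1)t^2/2-O(t)}$, and (4) follows at $\ell=2$. ∎

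### B. No cheaper route exists

Call a kernel $K$ *$(E,\epsilon)$-spread* if $\operatorname{Tr}K\le EP$ and at least $P/E$ of its eigenvalues are at least $\epsilon$. We show that one layer can do little more than exponentiate $1/\epsilon$.

The tool is the following lemma, proved in Appendix A. It places no restriction on the biases $A_i$, and the number of eigenvalues it produces does not depend on $\epsilon$.

**Lemma 4.** *There is $\delta_0(\alpha)>0$ with the following property. Fix $0<\delta\le\delta_0$, $0<\epsilon\le1\le M$ and $b>0$. Let $A_i\in\mathbb R^P$ be deterministic, and let $\zeta_i\sim\mathcal N(0,B)$ be independent, with $\|B\|\le b$. Put*

$$X_i=\sigma(A_i+\zeta_i),\qquad K=\frac1N\sum_{i\le N}X_iX_i^\top.$$

*Suppose that at least $\delta N$ indices $i$ each have a set $S_i$ of at least $\delta P$ examples on which $B_{\mu\mu}\ge\delta b$ and $\operatorname{Var}X_i^\mu\ge\epsilon$. Then for large $N$, outside probability $e^{-cN^2}$, the bound $\operatorname{Tr}K\le MP$ implies that at least $\delta^4P$ eigenvalues of $K$ are at least $\delta^3\epsilon^{1+2\delta}/M$. Here $c>0$ and the threshold on $N$ are uniform in $A_i$ and $B$.*

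**Lemma 5.** *Let $E\ge E_0(\alpha)$ and $\epsilon\le1$. If $K^{(\ell)}$ is $(E,\epsilon)$-spread, then for large $N$ the kernel $K^{(\ell+1)}$ is $(E^5,e^{-E^5/\epsilon})$-spread outside conditional probability $e^{-EN}$.*

*Proof.* Let $\Pi$ be the spectral projection of $K^{(\ell)}$ on $[\epsilon,\infty)$, and let $B=\epsilon\Pi$. Write the pre-activations as independent sums $A_i+\zeta_i$, with covariances $K^{(\ell)}-B$ and $B$. By (G3), outside probability $2e^{-3EN/2}$,

$$\sum_i|A_i|^2\le8E^2NP,\qquad \operatorname{Tr}K^{(\ell+1)}\le8E^2P.$$

The diagonal entries of $\Pi$ lie in $[0,1]$ and sum to at least $P/E$. Hence at least $P/2E$ examples have $B_{\mu\mu}\ge\epsilon/2E$.

At least $N/2$ rows have $|A_i|^2\le16E^2P$. In each of them, at most $P/4E$ entries have square above $64E^3$. Each such row therefore has $P/4E$ examples on which $B_{\mu\mu}\ge\epsilon/2E$ and (G4) applies with $t^2=128E^4/\epsilon$. For large $E$, their variances are at least $e^{-100E^4/\epsilon}$.

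Condition on the $A_i$ and apply Lemma 4 with this variance bound, $\delta=1/4E$, $b=\epsilon$ and $M=8E^2$. ∎

From now on, put

$$\beta_\ell=\log^{[L-\ell]}\beta,\qquad \Lambda=\log^{[H]}\beta.$$

Thus $\beta_L=\beta$, $\beta_{\ell+1}=e^{\beta_\ell}$ and $\beta_{\ell_0}=e^\Lambda$.

**Lemma 6.** *Fix $p\ge2$, $\eta\in(0,1)$ and $\ell_0\le\ell\le L$. Eventually, whenever $K^{(\ell)}$ is $(\Lambda^p,\beta_\ell^{\eta-1})$-spread,*

$$\mathbb E[\mathcal D\mid K^{(\ell)}]\le Le^{-\Lambda^2N}.$$

*Proof.* Since $\beta_\ell\ge e^\Lambda$, we have $\Lambda^{5p}\beta_\ell^{1-\eta}\le(1-\eta)\beta_\ell$ for large $\beta$. If $\ell<L$, Lemma 5 thus shows that $K^{(\ell+1)}$ is $(\Lambda^{5p},\beta_{\ell+1}^{\eta-1})$-spread outside probability $e^{-\Lambda^2N}$.

Iterating, $K^{(L)}$ is $(\Lambda^{p'},\beta^{\eta-1})$-spread for a fixed $p'$, outside probability $(L-1)e^{-\Lambda^2N}$. In that case

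$$-\log\mathcal D\ge\tfrac12\eta P\Lambda^{-p'}\log\beta\ge\Lambda^2N,$$

because $H\ge2$ implies $\log\beta\ge e^\Lambda$. ∎

**Proposition 7.** *For clustered or isotropic inputs and $\eta\in(0,1/3)$, eventually $\mathbb E\mathcal D\le e^{-(1-3\eta)\kappa\Lambda N}$.*

*Proof.* By Lemma 6, it suffices to bound the probability that $K^{(\ell_0)}$ is not $(\Lambda^{12},e^{-(1-\eta)\Lambda})$-spread.

*Clustered inputs.* Write the pre-activations as $g_i\cdot\xi_{k(\mu)}+\zeta_i^\mu$, where $g_i\in\mathbb R^d$ is the first block of row $i$. Set $R^2=2(1-2\eta)\kappa\Lambda$ and $\delta=\Lambda^{-3}$. Fewer than $\delta N$ rows have $|g_i|\le R$ with probability at most

$$2^N\,\mathbb P(|g_1|>R)^{(1-\delta)N}=e^{-(1-2\eta-o(1))\kappa\Lambda N}. \tag{5}$$

If $|g|\le R$, some cluster has $g\cdot\xi_k\ge-sR/\sqrt\kappa$. Otherwise $-\sqrt\kappa\,g/R$ would satisfy all constraints in (3) strictly, with squared norm at most $\kappa$, and could be shortened. By (G4), the activation variances on that cluster, given $g$, are at least $e^{-(1-2\eta+o(1))\Lambda}$.

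By (G3), $\operatorname{Tr}K^{(\ell_0)}\le\Lambda^3P$ outside probability $e^{-\Lambda^2N}$. Condition on the $g_i$ and apply Lemma 4 with $M=\Lambda^3$. It gives the required spread, and (5) dominates the failure probability.

This argument tolerates a noise Gram matrix of norm $b=C\Lambda^2$, since $\delta b\to0$. It also tolerates errors $O(1/\Lambda)$ in the centres and noise norms, and a bounded number of exceptional examples.

*Isotropic inputs.* Let $e=\mathbf 1/\sqrt N$ and write $\phi^{(1)}(x^\mu)=m_0e+\psi^\mu$. Apply Lemma 1 with $D=1$ and $E=\Lambda^2$. Outside probability $e^{-\Lambda^2N}$, we get $\|\Delta\|^2\le C\Lambda^2$ and $\operatorname{Tr}K^{(1)}\le CP$. Moreover, all but $C\Lambda^4$ examples satisfy

$$|e\cdot\psi^\mu|\le1/\Lambda,\qquad \big||\psi^\mu|-s_0\big|\le1/\Lambda.$$

Split along $e$ and $e^\perp$, the first-layer features thus form one cluster with centre $m_0$ and noise norm $s_0$, within the tolerances above. Apply the clustered argument to the second layer. ∎

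### C. Proof of Theorem 1

As $\mathcal Q$ depends only on the direction of $\bar f$, we may draw $\bar f\sim\mathcal N(0,1_P)$. The trace $\operatorname{Tr}\Theta=2^{-L}\operatorname{Tr}K^{(0)}$ is of order $P$. Here constants may depend on $\eta$.

*Lower bound.* Take $\beta=1/q$. The average of $\mathbb Ee^{-\beta\bar f^\top K^{(L)}\bar f/2}$ over $\bar f$ is $\mathbb E\mathcal D$. By Markov's inequality, outside a set of $\bar f$ of measure $\eta/2$, this expectation is at most $C\,\mathbb E\mathcal D$ and $\bar f^\top\Theta\bar f\le CP$. For such $\bar f$ we have $\mathbb P(\mathcal Q\le q)\le e^{CP}\,\mathbb E\mathcal D$. Apply Proposition 7.

*Upper bound.* Take $\beta=q^{-2}$ and $\mathcal A=\{\operatorname{Tr}K^{(L)}\le q^2P\}$. Use Proposition 3 at layer $L-1$, and then its last assertion for the whole of layer $L$. Since $v_L=1/\beta$, this gives $\mathbb P(\mathcal A)\ge e^{-(\kappa+o(1))\Lambda N}$. Also $\Lambda\sim\log^{[H]}(1/q)$, because $H\ge2$.

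For $r>0$, the set of $\bar f$ with $\bar f^\top\Theta\bar f\le r\operatorname{Tr}\Theta$ has measure at most

$$e^{1/2}\det\Big(1+\frac{\Theta}{r\operatorname{Tr}\Theta}\Big)^{-1/2}\le\sqrt{er}.$$

Combine this with Markov's inequality for $\mathbb E[\bar f^\top K^{(L)}\bar f\mid\mathcal A]$. Outside a set of $\bar f$ of measure $\eta/2$, we obtain $\mathbb E[\mathcal Q\mid\mathcal A]\le Cq^2\le q/2$. Hence $\mathbb P(\mathcal Q\le q)\ge\mathbb P(\mathcal A)/2$. ∎

## V. The posterior at low temperature

### A. Free energy

**Theorem 2.** *Fix $\eta>0$.*

*(a) For clustered inputs with fixed labels $y^\mu=y_{k(\mu)}$ and $L\ge2$, eventually*

$$(\kappa-\eta)\log^{[L]}\beta\le F_N(\beta)\le(\kappa+\eta)\log^{[L]}\beta.$$

*(b) Take arbitrary unit-norm inputs, labels in $\{0,1\}$ and $L\ge4$. Suppose that $(2y^\mu-1)\,w\cdot x^\mu\ge1$ for all $\mu$, for some $w$ with $|w|^2\le CN$. Then eventually*

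$$F_N(\beta)\le(\pi-1+\eta)\log^{[L-2]}\beta.$$

The hypothesis of (b) holds for every labelling if the smallest eigenvalue of $K^{(0)}$ is bounded away from zero.

*Proof.* (a) The lower bound follows from Eq. (2) and Proposition 7.

For the upper bound, let $Y=\max_k|y_k|$, and choose $w_2$ with $w_2\cdot\xi_k=y_k+Y$. Apply Proposition 3 with $\bar w=\sqrt N(w_2,0)$ and $\ell=L$. Require $a_1$ and $a_2$ to lie within $1/N$ of $-Y$ and $1$, which has probability of order $N^{-2}$. Then

$$f(x^\mu)-y^\mu=a_{\rm b}\cdot\phi^{(L)}_{\rm b}(x^\mu)+o_N(1).$$

Since $v_L=1/\beta$, Markov's inequality bounds the total squared error by $5P/\beta$ with conditional probability at least $1/2$. The likelihood is then at least $e^{-5P/2}$. Therefore $F_N\le\kappa\Lambda+C\sqrt\Lambda$.

(b) Apply Proposition 3 with $\bar w=(2L+1)w$, $\ell=L-1$, and $\log^{[L-2]}\beta$ in place of $\Lambda$. Then $v_{L-1}=1/\beta$.

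The activity $\chi=\sqrt N\phi_2^{(L-1)}$ is $O(\sqrt N)$. It is at most $L$ when $y^\mu=0$, and at least $L+1$ when $y^\mu=1$. Consequently

$$\sigma(\chi-L)-\sigma(\chi-L-1)=y^\mu.$$

To implement this identity, require six weights to lie within $1/N$ of the values

$$W^{(L)}_{12}=W^{(L)}_{22}=a_1=-a_2=\sqrt N,\qquad W^{(L)}_{11}=-L,\qquad W^{(L)}_{21}=-L-1.$$

Require also $|\phi_{\rm b}^{(L)}|^2\le v_L\le1/\beta$ on all examples. These conditions have probability at least $e^{-CN}$, and they give

$$|f-y^\mu|\le o_N(1)+2\sum_{j=1,2}\big|W^{(L)}_{j,\rm b}\cdot\phi_{\rm b}^{(L-1)}\big|+\big|a_{\rm b}\cdot\phi_{\rm b}^{(L)}\big|.$$

The three weight vectors on the right are unconstrained, so each scalar product has variance at most $1/\beta$. Conclude as in (a). ∎

### B. Hidden kernels and generalization error

For clustered data, take a test set of $P$ further inputs with the same centres, noise norm and labelling rule, and with a noise Gram matrix of bounded norm. Let $\epsilon_{\rm g}$ be the posterior average of the mean squared error on this set.

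**Theorem 3.** *In the setting of Theorem 2(a), fix $\delta,\eta\in(0,1)$. For all sufficiently large $\beta$:*

*(a) With posterior probability tending to one as $N\to\infty$, each $K^{(\ell)}$, $1\le\ell\le L$, has fewer than $\delta P$ eigenvalues above $(\log^{[L-\ell]}\beta)^{-1+\eta}$.*

*(b) $\limsup_{N\to\infty}\epsilon_{\rm g}\le(\log\beta)^{-1+\eta}$.*

*Proof of (a).* Call an event $\mathcal B$ of the hidden weights *negligible* if $\mathbb E[\mathcal D\,1_{\mathcal B}]\le Ce^{-\Lambda^2N}$. Theorem 2(a) gives $Z\ge e^{-2\kappa\Lambda N}$. By Eq. (2), negligible events therefore have vanishing posterior probability.

Iterating (G3) shows that $\operatorname{Tr}K^{(\ell)}>\Lambda^{3L}P$ is negligible. On the complement, a kernel violating (a) is $(\Lambda^{3L},\beta_\ell^{\eta-1})$-spread. This is negligible by Lemma 6. ∎

Part (b) is proved in Appendix B.

### C. Comparison with the EWA

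The EWA free energy [1] is at least

$$\min_q\Big[\mathcal I_{\rm EWA}(q)+\frac1{2N}\log\det(1+\beta q\Theta)\Big]. \tag{6}$$

The odd and even parts of $\sigma(h)$ are uncorrelated, so $\Theta\succeq4^{-L}K^{(0)}$. For both data classes, a fixed fraction of the eigenvalues of $\Theta$ is therefore bounded away from zero. Treating $q\le\beta^{-1/2}$ and $q>\beta^{-1/2}$ separately shows that (6) grows at least like a positive multiple of $\log\beta$. Adding a positive low-rank term to $q\Theta$, as in Ref. [7], only increases the determinant. Neither description can thus reproduce Theorem 2 on these data.

For equicorrelated inputs with labels $y^\mu=1$, the comparison is explicit. Let $\theta>0$ be the bulk eigenvalue of $\Theta$. The EWA saddle point solves

$$q^{1/L}=1-\alpha\,\frac{\beta\theta q}{1+\beta\theta q}.$$

Its test error is $\theta q$, and its training error is $\epsilon_{\rm t}=\theta q/(1+\beta\theta q)$. As $\beta\to\infty$, for $L\ge2$:

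| Quantity | EWA | ReLU network |
|---|---|---|
| Free energy, leading term | $\frac12\min(\alpha,1)\log\beta$ | $\frac{1-\rho}\rho\log^{[L]}\beta$ |
| Test error, $\alpha<1$ | $\theta(1-\alpha)^L$ | $0$ |
| $\epsilon_{\rm t}/T$, averaged over $\log\beta$ | $\min(1,1/\alpha)$ | $0$ |

The last entry follows from $\partial_\beta F_N=(P/2N)\,\epsilon_{\rm t}$ and $F_N\ge0$, which give

$$\frac1{\log\beta}\int_1^\beta b\,\epsilon_{\rm t}(b)\,\frac{db}b\le\frac{2N}P\,\frac{F_N(\beta)}{\log\beta}.$$

In this averaged sense, the equipartition law $\epsilon_{\rm t}\propto T$ fails in both settings of Theorem 2.

## VI. Discussion and Conclusions

### A. The role of the outlier eigenvalue

Ref. [1] argues that a kernel eigenvalue of order $P$, produced by correlated data or by the activation mean, is harmless because its direction contributes a subleading term to $\log Z$. Our results concern an indirect effect. The weights along that direction act as biases, and they set the size of the other eigenvalues. Changing all of them costs only $O(N)$, which is the scale of the likelihood. Clustered inputs supply such a direction to the first layer. For isotropic inputs the first layer must create it, which accounts for the one missing logarithm.

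### B. Scope of the results

Some restriction on the labels is necessary. For isotropic inputs and a Gaussian linear teacher, $y\sim\mathcal N(0,K^{(0)})$, the average of $Z$ over $y$ is at most $\det(1+\beta K^{(0)})^{-1/2}$. By Markov's inequality, $F_N$ is then typically at least of order $\log\beta$.

Theorem 2(b) is only an upper bound. For isotropic inputs, Proposition 7 gives the lower bound $(\pi-1-\eta)\log^{[L-1]}\beta$, so a gap of one logarithm remains.

All the laws are asymptotic, and the corrections we allow are not small at the temperatures used in simulations. They are compatible with the accuracy of the EWA at moderate $T$.

### C. Outlook

The abrupt transition of Ref. [1] was seen with ReLU units and binary labels, at $T=0.01$ and $L\ge6$, and it lowers both errors. The cascade has the same qualitative features, but we have not proved that it causes that transition. Theorem 3(a) suggests a direct test. If the cascade is responsible, the bulk of the hidden kernel spectra should fall during the jump, most strongly in the last layers.

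## Appendix A: Proof of Lemma 4

We express a determinant through distances to subspaces, a standard device for random matrices [18].

*One row.* Fix an index $i$ as in the hypothesis. The correlation matrix $R$ of $\zeta_i$ on $S_i$ satisfies $\|R\|\le1/\delta$. Let $Y^\mu$ be the standardization of $X_i^\mu$, for $\mu\in S_i$. Expanding in Hermite polynomials gives

$$\operatorname{Cov}Y=\sum_{r\ge1}J_rR^{\circ r}J_r,\qquad \sum_{r\ge1}J_r^2=1,$$

where the $J_r$ are diagonal and $R^{\circ r}$ is the entrywise power.

By the Schur product theorem, $(\|R\|1-R)\circ R^{\circ(r-1)}\succeq0$, that is, $R^{\circ r}\preceq\|R\|1$. Thus $\operatorname{Cov}Y$ has norm at most $1/\delta$ and trace at least $\delta P$.

Let $V\subset\mathbb R^P$ be a subspace of dimension at most $\delta^2P/2$. Restricting to $S_i$ and rescaling the coordinates gives

$$\mathbb E\operatorname{dist}(X_i,V)^2\ge\epsilon\,\big(\delta P-\dim V/\delta\big)\ge\epsilon\delta P/2.$$

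This distance is a $\sqrt b$-Lipschitz function of a standard Gaussian vector. By (G1), its square is below $\epsilon\delta P/4$ with probability at most $e^{-cN}$, uniformly in $V$.

*Many rows.* Let $n=\lfloor\delta^2\min(N,P)/4\rfloor$, and reveal $2n$ of these rows in turn. Call a row successful if its squared distance from the span of its predecessors is at least $\epsilon\delta P/4$. Outside probability $4^ne^{-cNn}$, at least $n$ rows are successful.

Removing rows only increases these distances. Hence $n$ successful rows have Gram determinant at least $(\epsilon\delta P/4)^n$. For small $\delta_0$, the ordered eigenvalues of $K$ therefore satisfy

$$\lambda_1\cdots\lambda_n\ge(\epsilon\delta P/4N)^n\ge(\epsilon\delta^2)^n.$$

*Eigenvalues.* Put $j=\lfloor\delta n\rfloor$, which is at least $\delta^4P$ for small $\delta_0$. If $\operatorname{Tr}K\le MP$, the arithmetic–geometric mean inequality gives

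$$\lambda_1\cdots\lambda_n\le(M/\delta^4)^j\,\lambda_j^{\,n-j}.$$

Since $j/(n-j)\le2\delta$, for $\delta\le1/12$ we conclude that

$$\lambda_j\ge(\epsilon\delta^2)^{1+2\delta}(\delta^4/M)^{2\delta}\ge\delta^3\epsilon^{1+2\delta}/M.\qquad∎$$

## Appendix B: Proof of Theorem 3(b)

Split $W^{(1)}=(W_\parallel,W_\perp)$ according to $x=(\xi,z)$, and let $\omega=(W_\parallel,W^{(2)},\dots,W^{(L)})$. Given $\omega$, the feature $\phi^{(\ell)}(x^\mu)$ is a function of the cluster $k(\mu)$ and of $\zeta=W_\perp z^\mu\sim\mathcal N(0,s^21_N)$. It is $D_\ell/\sqrt N$-Lipschitz in $\zeta$, where

$$D_\ell=\prod_{j=2}^\ell\frac{\|W^{(j)}\|}{\sqrt N}.$$

Write it as $m_k+\psi^\mu$, where $m_k$ is its mean given $\omega$. Put $r_k^2=\mathbb E[|\psi^\mu|^2\mid\omega]$, and let $\mathsf M$ have columns $m_1,\dots,m_d$.

### 1. The centres remain independent

**Lemma 8.** *For every $E$ and every layer $\ell$ there is $\tau>0$ such that, for large $N$ and outside probability $e^{-EN}$, we have $D_\ell\le1/\tau$, and all the $r_k$ and all singular values of $\mathsf M$ lie in $[\tau,1/\tau]$.*

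*Proof.* The upper bounds follow from (G1) and

$$|m_k|^2+r_k^2\le D_\ell^2\big(|W_\parallel\xi_k|^2/N+s^2\big).$$

For the lower bounds we use induction. Condition on the weights in $\omega$ up to layer $\ell$, and assume the bounds there. Let $w$ be a row of the next layer and put $t_k=w\cdot m_k$. Let $\mu_k(w)$ and $\nu_k(w)$ be the mean and standard deviation of $\sigma(t_k+w\cdot\psi)$ over $\zeta$, in cluster $k$.

By (G1), both $\|\operatorname{Cov}\psi\|$ and $\mathbb E(|\psi|-r_k)^2$ are $O(1/N)$. For any 1-Lipschitz $\chi$, the function $w\mapsto\mathbb E_\zeta\chi(w\cdot\psi)$ is therefore $O(N^{-1/2})$-Lipschitz, with mean $\mathbb E\chi(r_k\gamma)+O(N^{-1/2})$. Its difference from $\mathbb E\chi(r_k\gamma)$ thus tends to zero in probability.

Take $\chi(u)=|\sigma(t+u)-t'|$. A finite grid makes the convergence uniform over bounded $t,t'$. Choosing $t=t_k$, and first $t'=0$ and then $t'=\mu_k(w)$, we obtain

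$$\mu_k(w)=\mathbb E_\gamma\sigma(t_k+r_k\gamma),\qquad \nu_k(w)\ge\min_{t'}\mathbb E_\gamma|\sigma(t_k+r_k\gamma)-t'|, \tag{7}$$

up to errors that vanish in probability, uniformly under the assumed bounds. For the first layer, (7) is exact, with $t_k=g\cdot\xi_k$ and $r_k=s$.

On bounded sets of $t_k$, the first right-hand side in (7) has derivative bounded away from zero, and the second is itself bounded away from zero. Each $t_k$ has bounded variance. Given the other $t_{k'}$, it is Gaussian with variance bounded away from zero.

Hence for every $p>0$ there is $\tau'>0$ such that, for large $N$, every $k$ and every unit $u\in\mathbb R^d$,

$$\mathbb P\big(\nu_k(w)<\tau'\big)\le p,\qquad \mathbb P\Big(\Big|\sum_ku_k\mu_k(w)\Big|<\tau'\Big)\le p.$$

For the second bound, condition on all the $t_k$ except one with $|u_k|\ge d^{-1/2}$.

The rows are independent, so each of these events occurs for half of the rows with probability at most $(4p)^{N/2}$. Otherwise the next layer has $r_k\ge\tau'/2$ and $|\mathsf Mu|\ge\tau'/2$. The upper bound on $\|\mathsf M\|$ lets us pass from a finite net, of size independent of $N$, to all $u$. Choose $p$ small enough. ∎

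### 2. The fluctuations around the centres are small

We work in layer $L$ and discard a negligible event $\mathcal B$. First, (G1) gives $D_L\le(2\Lambda)^{L-1}$. Next, apply Lemma 1 given $\omega$, with $E=\Lambda^2$, to the training and test inputs together:

$$\|\Delta\|^2+\sum_\mu\big(|\psi^\mu|-r_{k(\mu)}\big)^2\le\Gamma,\qquad \Gamma=\Lambda^{2L+1}. \tag{8}$$

We may also assume the conclusion of Lemma 8 with $E=\Lambda^2$, and that $\mathcal D\ge e^{-\Lambda^2N}$.

Let $\Delta_{\rm tr}$ consist of the training columns of $\Delta$. It differs from the training feature matrix by a matrix of rank at most $d$. By concavity, $\log(1+\beta x)\ge(x/\Gamma)\log\beta$ on $[0,\Gamma]$. Interlacing of singular values therefore yields

$$2\Lambda^2N\ge\log\det(1+\beta K^{(L)})\ge\big(\|\Delta_{\rm tr}\|_F^2/\Gamma-d\big)\log\beta.$$

This bounds the training average of $|\psi^\mu|^2$. Every cluster holds a fixed fraction of the training set, so (8) transfers the bound to each $r_k^2$, and then to the test set. On both sets, for large $N$,

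$$\frac1P\sum_\mu|\psi^\mu|^2\le\frac{C\Lambda^{2L+3}}{\log\beta}. \tag{9}$$

### 3. Bias and variance of the readout

Write $\phi^\mu=\phi^{(L)}(x^\mu)$. Given the hidden weights, the posterior of $a$ is $\mathcal N(\hat a,\Sigma)$, with $\Sigma=(1+\beta\sum_{\rm tr}\phi^\mu\phi^{\mu\top})^{-1}$. The mean $\hat a$ minimizes

$$|a|^2+\beta\sum_{\rm tr}(a\cdot\phi^\mu-y^\mu)^2.$$

By Lemma 8, some $a_0$ with norm bounded in $N$ satisfies $a_0\cdot m_k=y_k$ for all $k$. The minimum is therefore at most $|a_0|^2(1+\beta\Gamma)$, which is bounded in $N$.

By (8), the sum of $(\hat a\cdot\psi^\mu)^2$ over both sets is then bounded in $N$. So is $\sum_{\rm tr}(\hat a\cdot m_{k(\mu)}-y^\mu)^2$. It follows that the mean squared test error of $\hat a$ is $o_N(1)$.

For the variance, use $\Sigma\preceq1$ and $\sum_{\rm tr}\phi^{\mu\top}\Sigma\phi^\mu\le P/\beta$. Together with (9) on the training set, these give

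$$m_k^\top\Sigma m_k\le C\Lambda^{2L+3}/\log\beta\quad\text{for every }k.$$

By (9) on the test set, the test average of $\phi^{\mu\top}\Sigma\phi^\mu$ obeys a bound of the same form.

It remains to control $\mathcal B$. The prior satisfies $\mathbb Ef(x)^4\le3^{L+1}|x|^4$, and the likelihood is at most one. By the Cauchy–Schwarz inequality, the contribution of $\mathcal B$ to $\epsilon_{\rm g}$ is at most

$$CZ^{-1}\,\mathbb E[\mathcal D\,1_{\mathcal B}]^{1/2}\le Ce^{(2\kappa\Lambda-\Lambda^2/2)N}\to0.$$

Thus $\limsup_N\epsilon_{\rm g}\le C\Lambda^{2L+3}/\log\beta$. Since $\Lambda\le\log\log\beta$, the claim follows. ∎
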